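# When Is Summarized Advice Enough? An Exact Answer under Poisson Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a designer gain from making a forecaster's reward depend on the timing of his report? We answer this question in the model of Li and Libgober, which has a binary state, deterministic contracts with bounded rewards, a constant effort cost, and at most one signal arrival. They give sufficient conditions for each answer, and we give a necessary and sufficient one. For every signal technology, prior and target length of search, we determine whether scoring rules sustain the target at all costs at which dynamic contracts do. When they do not, a fixed menu plus one option that expires after the first period sustains it at a strictly higher cost. We also derive the effort-maximizing scoring rule for every technology with belief drift, and the effort-maximizing dynamic contract when the prior weakly favors the state toward which beliefs drift.

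**Keywords:** Scoring rules, dynamic moral hazard, information acquisition, Poisson learning. **JEL:** D82, D83, D86.

## 1 Introduction

### 1.1 Overview

A designer who hires a forecaster can ask for a single report at the end of the relationship. She can instead take reports at any time and withdraw reward options as time passes. Li and Libgober (2023), henceforth LL, ask whether the second arrangement induces more learning.

LL prove that it does not if beliefs are stationary, if every signal reveals the state, or if there is only one signal (their Theorems 2–4). They prove that it does in an environment with two noisy signals, a prior below one half, a long horizon and sufficiently slow belief drift (their Theorem 5). Most technologies fall under none of these results. This paper finds the exact boundary between the two answers.

### 1.2 Model Summary

An agent privately pays a cost each period to search for one piece of unverifiable evidence about a binary state. While nothing arrives, his belief drifts toward state 0. We call a signal *low* if it is stronger evidence for state 0 than silence is, and *high* if it is evidence for state 1. A signal is *noisy* if it can occur in both states.

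For a target of $\tau$ periods of search, we compare two *cutoff costs*: the highest effort cost at which a dynamic contract sustains the target, and the highest at which a scoring rule does. Scoring rules maximize effort at every cost exactly when these cutoffs agree for all targets.

### 1.3 Results and Intuition

Suppose beliefs drift, and let $D$ be the prior probability of state 1. Our main result, Theorem 2, covers every target $\tau\ge3$; for shorter targets the cutoffs are known to agree. If there is no low signal, the cutoffs agree. Otherwise there is an explicit threshold $D^*_\tau\in(\frac12,1)$ such that the dynamic cutoff is strictly higher in exactly the following cases.

| | No high signal is noisy | Some high signal is noisy |
|---|---|---|
| **No low signal is noisy** | never | if and only if $D<D^*_\tau$ |
| **Some low signal is noisy** | if and only if $D>D^*_\tau$ | always |

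The result allows any finite set of signals and needs neither slow drift nor a long horizon.

The advantage of a dynamic contract is that it can pay more for an early low signal. This relaxes the first effort constraint, unless that signal reveals the state and already earns the full reward. The relaxation is valuable if the first constraint is the bottleneck. It is also valuable if a noisy high signal can carry late beliefs back toward early ones, which links the last constraint to the first.

LL informally attribute the gain from dynamic contracts to noisy signals in the direction of the drift (their Section 1.3). The table shows that such signals are not necessary. For $D\le\frac12$, noise in the low signals is irrelevant to whether there is a gain, and noise in the high signals decides it.

The classification rests on a formula for the effort-maximizing scoring rule (Theorem 1), whose general form LL leave open. For $D\le\frac12$ we also solve the dynamic problem (Theorem 3). This gives a quantitative extension of LL's Theorem 5 (Proposition 2). It also gives, for each $T\ge3$, an environment where scoring rules induce two periods of search and a dynamic contract induces $T$ (Proposition 3).

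### 1.4 Related Literature

The closest work is LL, from which we take the model and the comparison by cutoff costs. Two of our constructions adapt their ideas. The expiring option in Theorem 2 shifts reward toward state 0, as in their Theorem 1. The declining bet in Theorem 3 resembles their myopic-incentive contract.

The use of scoring rules to motivate learning goes back to Osband (1989). Li, Hartline, Shan and Wu (2022) show that V-shaped rules are optimal for a single effort decision, and Neyman, Noarov and Weinberg (2021) study sequential sampling under a static rule. Gerardi and Maestri (2012) study contracts for sequential testing, and Deb, Pai and Said (2018) study dynamic screening of forecasters. H. Li (2026) and Zou (2026) find that simple contracts are optimal in models with contractible success or verifiable evidence. Neither is available here.

Our method has classical antecedents. Schervish (1989) represents binary scoring rules as mixtures of two-action problems. Wald and Wolfowitz (1948) find terminal losses that make a given sequential test optimal. Morris and Strack (2019) express expected sampling costs through a function of the posterior, and Whitmeyer and Zhang (2023) build contracts from cost functions of that form. Our rule is likewise built from an expected sampling time. The proofs use the maximum principle for Markov chains and the reflection symmetry of Toeplitz matrices.

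## 2 Model

### 2.1 Information Acquisition

The state is $\theta\in\{0,1\}$, with prior $D=\Pr[\theta=1]\in(0,1)$. In each period $1,\dots,T$ the agent may privately work at cost $c>0$. Work yields signal $s$ from a finite set $S$ with probability $\lambda^s_\theta$, where $\lambda_0^s+\lambda_1^s>0$. Such a signal ends the search. With the remaining probability $\lambda^N_\theta$, work yields the null signal $N$. Let $\bar S=S\cup\{N\}$, and label the states so that $\lambda_1^N\le\lambda_0^N$.

If $\lambda_1^N=\lambda_0^N$, scoring rules maximize effort by LL's Theorem 2. If $\lambda_1^N=0$, the agent never works twice, so the timing of reports is irrelevant. **From now on we assume**
$$\rho:=\lambda_1^N/\lambda_0^N\in(0,1).$$

**Definition 1 (Signal Types).** A signal $s\in S$ is *low* if $\lambda_1^s<\rho\lambda_0^s$, *high* if $\lambda_1^s>\lambda_0^s$, and *noisy* if $\lambda_0^s\lambda_1^s>0$.

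Signals with likelihood ratio in $[\rho,1]$ are neither low nor high.

After $n$ null signals the odds of state 1 are $x_n=\rho^nD/(1-D)$, and the belief is $\mu_n=x_n/(1+x_n)$. One more period of work yields $s\in\bar S$ with probability $p_n^s=\mu_n\lambda_1^s+(1-\mu_n)\lambda_0^s$ and leads to the posterior $\nu_n^s=\mu_n\lambda_1^s/p_n^s$. Thus $\nu_n^N=\mu_{n+1}$, and $s$ is low exactly when $\nu_n^s<\mu_{n+1}$. For a function $F$ on $[0,1]$, write
$$E_nF=\sum_{s\in\bar S}p_n^sF(\nu_n^s).$$
If $F$ is affine, then $E_nF=F(\mu_n)$.

### 2.2 Contracting

A contract is a sequence $M_0\supseteq M_1\supseteq\dots\supseteq M_T$ of nonempty compact subsets of $[0,1]^2$. An agent who stops after period $t$ selects $r\in M_t$ and receives $r_\theta$ once the state is revealed. There is no discounting. Let
$$u(\mu,r)=(1-\mu)r_0+\mu r_1,\qquad U_t(\mu)=\max_{r\in M_t}u(\mu,r).$$
Each $U_t$ is convex, and $U_t\ge U_{t+1}$.

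LL show that nested menus are without loss (their Lemma 1). They also show that it suffices to consider strategies that work until a signal arrives or a fixed date $\tau$ is reached (their Lemma 2). They set $M_0=M_1$. This changes no result, since replacing $M_0$ by $M_1$ only lowers the payoff from never working.

Under the strategy $\tau$, the agent's value after $n$ null signals satisfies
$$V_\tau=U_\tau(\mu_\tau),\qquad V_n=-c+p_n^NV_{n+1}+\sum_{s\in S}p_n^sU_{n+1}(\nu_n^s).\tag{1}$$
The contract *sustains* $\tau$ at cost $c$ if
$$V_n\ge U_n(\mu_n)\qquad\text{for all }0\le n<\tau.\tag{IC}$$
This says that the agent weakly prefers $\tau$ to every earlier stopping date. With ties broken toward effort, he chooses the largest $\tau\le T$ that the contract sustains. By backward induction, a sufficient condition for (IC) is
$$E_nU_{n+1}-U_n(\mu_n)\ge c\qquad\text{for all }0\le n<\tau.\tag{2}$$

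### 2.3 Static Implementation

A contract is *static*, or a *scoring rule*, if its menu never changes. Let $c^{\rm dyn}_\tau$ be the largest cost at which some contract sustains $\tau$, and let $c^{\rm st}_\tau$ be the largest cost at which some scoring rule does. Both maxima are attained, as values of finite linear programs (LL, Sections 3.4 and 4). Neither depends on $T\ge\tau$, and we set both to $\infty$ for $\tau=0$.

The values in (1) decrease in $c$, so the maximum effort levels are
$$\tau^{\rm dyn}=\max\{\tau\le T:c\le c_\tau^{\rm dyn}\},\qquad \tau^{\rm st}=\max\{\tau\le T:c\le c_\tau^{\rm st}\}.$$

**Main Question:** *For which technologies, priors and targets is $c^{\rm st}_\tau=c^{\rm dyn}_\tau$?*

## 3 The Structure of Effort-Maximizing Scoring Rules

### 3.1 Mixtures of V-shaped Rules

Fix $\tau\ge1$. A choice between $(0,1)$ and $(x_j,0)$ has expected reward
$$\psi_j(\mu)=\max\{\mu,\;x_j(1-\mu)\},$$
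which has its kink at $\mu_j$. Since $x_j(1-\mu_n)=\rho^{j-n}\mu_n$, the gain from one period of work is
$$E_n\psi_j-\psi_j(\mu_n)=\mu_nk(j-n),\qquad k(d):=\sum_{s\in\bar S}\max\{\lambda_1^s,\rho^d\lambda_0^s\}-\max\{1,\rho^d\}.\tag{3}$$
Write $\delta=k(0)$. This is the total variation distance between the one-period signal distributions in the two states.

For weights $w_0,\dots,w_{\tau-1}\ge0$, let $M(w)$ be the menu of rewards
$$r^i=\Big(\sum_{j<i}x_jw_j,\ \sum_{j\ge i}w_j\Big),\qquad i=0,\dots,\tau.$$
Because $x_j$ decreases in $j$, the expected reward from this menu is $\sum_jw_j\psi_j$. The menu lies in $[0,1]^2$ exactly when $\sum_jx_jw_j\le1$ and $\sum_jw_j\le1$.

We look for weights that make the gain from work the same in every period. Let $A$ be the matrix with entries $A_{nj}=k(j-n)$ for $0\le n,j<\tau$.

**Lemma 1 (Positive Weights).** *The system $(Am)_n=1/\mu_n$, $0\le n<\tau$, has a unique solution $m$, and every $m_j$ is strictly positive.*

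Define
$$R_0=\sum_jx_jm_j,\qquad R_1=\sum_jm_j.$$

**Theorem 1 (Effort-Maximizing Scoring Rule).** *For every technology with $\rho\in(0,1)$, every prior and every $\tau\ge1$,*
$$c_\tau^{\rm st}=\frac1{\max\{R_0,R_1\}}.$$
*The menu $M(c_\tau^{\rm st}m)$ attains this cutoff and satisfies (2) with equality. In particular, $c_\tau^{\rm st}$ is nonincreasing in $\tau$.*

### 3.2 Discussion and Intuition

Let $\phi_j(\mu)=\min\{\mu,x_j(1-\mu)\}$ and $H=\sum_jm_j\phi_j$. Since $\phi_j+\psi_j$ is affine,
$$H(\mu_n)=1+E_nH\quad(n<\tau),\qquad R_0=\frac{H(\mu_0)}{1-\mu_0},\qquad R_1=\frac{H(\mu_{\tau-1})}{\mu_{\tau-1}}.\tag{4}$$

To interpret $H$, imagine an observer who keeps sampling after signals arrive. After each observation, his belief is rounded at random to a neighboring point of the *grid* $\{0,\mu_{\tau-1},\dots,\mu_0,1\}$, preserving its mean. By (4), $H(\mu_n)$ is his expected time to reach certainty from $\mu_n$.

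Equation (4) also ties the cap on the state-0 reward to the first period, and the cap on the state-1 reward to the last. The prior determines which cap binds.

**Proposition 1 (Threshold Priors).** *Fix a technology with $\rho\in(0,1)$. For each $\tau$ there is $D^*_\tau\in(0,1)$ such that $R_0-R_1$ has the sign of $D-D^*_\tau$. Moreover, $\frac12=D_1^*<D_2^*<\cdots$ and $D^*_\tau\to1$.*

The odds of $D^*_\tau$ solve a quadratic equation, obtained by setting (A.4) below to zero.

## 4 When Scoring Rules Implement Maximum Effort

**Theorem 2 (Exact Condition for Static Implementation).** *Let $\rho\in(0,1)$. For $\tau\le2$ we have $c^{\rm st}_\tau=c^{\rm dyn}_\tau$. For $\tau\ge3$, this equality holds if and only if at least one of the following is true:*

*(i) there is no low signal;*

*(ii) no low signal is noisy, and $D\ge D^*_\tau$;*

*(iii) no high signal is noisy, and $D\le D_\tau^*$.*

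*If $\tau\ge3$ and all three fail, then a fixed menu plus one option withdrawn after period 1 sustains $\tau$ at a cost strictly above $c_\tau^{\rm st}$.*

The case $\tau\le2$ is due to LL (their Section OA 6). The rest of the proof has two steps.

**Step One: Extending the static bounds.** Theorem 1 rests on the bounds $cR_0\le1$ and $cR_1\le1$. Their proof limits the reward after a signal by the agent's values at the neighboring grid beliefs. In a dynamic contract, this works for beliefs he has already held, since today's options were available then. Only low signals can take him beyond those beliefs before the last period. Each of (i)–(iii) preserves the bound that binds.

**Step Two: Adding an expiring option.** If all three conditions fail, we offer in period 1 an option that pays more after a low signal but does not improve on stopping. The permanent menu then needs to supply less incentive in period 1, which frees part of the binding reward cap.

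**Corollary 1 (Conditions Independent of Cost).** *Let $\rho\in(0,1)$ and $T\ge3$. Scoring rules implement maximum effort at every cost if and only if at least one of the following holds:*

*(a) there is no low signal;*

*(b) no low signal and no high signal is noisy;*

*(c) no low signal is noisy, and $D\ge D_T^*$;*

*(d) no high signal is noisy, and $D\le D_3^*$.*

*They do so at every cost and every prior if and only if (a) or (b) holds.*

LL's single-signal environment is a special case of (a), and their perfect-learning environment is a special case of (b). In the latter case LL also show that two reward options suffice, which we do not rederive.

## 5 The Size of the Gain from Dynamic Contracts

### 5.1 Effort-Maximizing Dynamic Contracts

Let $q_i=k(-i)-k(1)$ for $i\ge0$. We show in Appendix A that $q_0>0$. Define $\omega_0,\omega_1,\dots$ recursively by
$$\sum_{i=0}^nq_i\,\omega_{n-i}=1\qquad(n\ge0).\tag{5}$$

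**Theorem 3 (Dynamic Cutoff).** *Let $\rho\in(0,1)$ and $\tau\ge1$. The equation*
$$\sum_{n=0}^{\tau-1}\omega_{\tau-1-n}\Big(\frac c{\mu_n}-k(1)\Big)^+=1\tag{6}$$
*has a unique positive solution $\bar c_\tau$, and $c_\tau^{\rm dyn}\le\bar c_\tau$. If $D\le\frac12$, then $c_\tau^{\rm dyn}=\bar c_\tau>k(1)\mu_{\tau-1}$. In that case the cutoff is attained by a fixed menu together with a bet on state 0 whose prize weakly declines over time.*

**Example.** Let $S=\{L,R\}$, with $(\lambda_0^L,\lambda_1^L)=(\frac14,0)$ and $(\lambda_0^R,\lambda_1^R)=(\frac14,\frac34)$. Take $D=\frac12$ and $\tau=3$. Then $\rho=\frac12$, and $k(-2),\dots,k(2)$ equal $0,\frac14,\frac12,\frac18,\frac1{16}$. We obtain $m=(56,68,216)/25$ and $(\omega_0,\omega_1,\omega_2)=(72,48,80)/27$, so
$$c_3^{\rm st}=\tfrac5{68}<\tfrac{13}{166}=c_3^{\rm dyn}.$$
Dynamic contracts help here although the drift is fast and the only low signal reveals the state.

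### 5.2 Slow Drift

Theorem 2 fixes the target and varies the cost. The next result fixes the cost.

**Proposition 2 (Additional Periods under Slow Drift).** *Let $D\le\frac12$, $\kappa\in(0,1)$ and $\kappa\le c\le\delta D-\kappa$. Suppose some signal has $\lambda_0^s\ge\kappa$ and $\lambda_1^s-\lambda_0^s\ge\kappa$, and suppose*
$$J:=\Big\lfloor\frac{\kappa^2}{3(1-\rho)}-\frac1\kappa\Big\rfloor\ge1.$$
*Then $\tau^{\rm dyn}\ge\min\{T,\tau^{\rm st}+J\}$. If also $\mu_T<c/\delta$, then $\tau^{\rm dyn}>\tau^{\rm st}$.*

This implies LL's Theorem 5. In their notation, take $\kappa=\min\{c,\kappa_0,\underline\kappa_1\}$. For small $\epsilon$, their assumptions give $1-\rho\le2\epsilon$ and $\delta=\lambda_1^R-\lambda_0^R$, and their horizon condition becomes $\mu_T<c/\delta$.

### 5.3 The Largest Possible Gap

By the two-period equivalence, $\tau^{\rm st}\ge\min\{2,\tau^{\rm dyn}\}$. No better general guarantee exists.

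**Proposition 3 (Two Periods versus the Whole Horizon).** *For every $T\ge3$ there are a technology with two signals, a prior and a cost such that $\tau^{\rm st}=2$ and $\tau^{\rm dyn}=T$.*

This statement concerns stopping dates. In our construction the late periods are reached with small probability.

## 6 Final Remarks

For a target of at least three periods, whether summarized advice is enough depends on whether low signals exist, on which signals are noisy, and on one threshold for the prior. When $D>\frac12$ and the cutoffs differ, we have an upper bound on the dynamic cutoff but no formula for it. Our results also do not cover randomized contracts, time-varying costs, or continued search after a signal arrives.

## Appendix A: Effort-Maximizing Scoring Rules

From (3),
$$k(d)=\sum_{s\in\bar S}(\lambda_1^s-\rho^d\lambda_0^s)^+\quad(d\le0),\qquad k(d)=\sum_{s\in\bar S}(\rho^d\lambda_0^s-\lambda_1^s)^+\quad(d\ge0).\tag{A.1}$$
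Hence $k\ge0$, $k$ is nondecreasing on $d\le0$, and $\delta-(1-\rho)\le k(1)<\delta$. The last inequality is strict because the null signal contributes to $k(0)$ but not to $k(1)$.

Call a function on $[0,1]$ *polygonal* if it is continuous and is affine between consecutive grid points. Let $\mathcal F$ be the space of polygonal functions that vanish at 0 and 1. The functions $\phi_0,\dots,\phi_{\tau-1}$ have distinct kinks, so they form a basis of $\mathcal F$.

Put $(\mathcal LF)_n=F(\mu_n)-E_nF$ for $0\le n<\tau$. For $F=\sum_jz_j\phi_j$,
$$(\mathcal LF)_n=\mu_n(Az)_n,\qquad F(\mu_0)=(1-\mu_0)\sum_jx_jz_j,\qquad F(\mu_{\tau-1})=\mu_{\tau-1}\sum_jz_j.\tag{A.2}$$

**Lemma 2 (Comparison).** *Let $F\in\mathcal F$.*

*(a) If $(\mathcal LF)_n\ge0$ for every $n<\tau$ with $F(\mu_n)<0$, then $F\ge0$.*

*(b) If $\mathcal LF\ge0$ and $F\ne0$, then $F(\mu_0)>0$. If in addition some high signal is noisy, then $F(\mu_{\tau-1})>0$.*

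*Proof.* (a) Suppose the minimum of $F$ is negative. Its leftmost minimizer is then a grid point $\mu_n$. Every posterior has $F(\nu_n^s)\ge F(\mu_n)$. The inequality is strict for $s=N$, since $\mu_{n+1}<\mu_n$. So $(\mathcal LF)_n<0$, a contradiction.

(b) By (a), $F\ge0$. If $F(\mu_n)=0$, then $E_nF\le0$, so $F$ vanishes at every $\nu_n^s$, including $\mu_{n+1}$. Thus $F(\mu_0)=0$ would force $F=0$.

Now suppose $F(\mu_{\tau-1})=0$, and let $n\ge1$ be the first index with $F(\mu_n)=0$. Then $F>0$ on $(\mu_n,1)$. A noisy high signal has $\nu_n^s$ in this interval, which contradicts $F(\nu_n^s)=0$. ∎

**Proof of Lemma 1.** If $Az=0$, then Lemma 2(a) applied to $\pm\sum_jz_j\phi_j$ gives $z=0$. So $G=A^{-1}$ exists. Taking $z$ to be column $n$ of $G$, Lemma 2 and (A.2) give
$$\sum_iG_{in}\ge0,\qquad\sum_i\rho^iG_{in}>0.\tag{A.3}$$

Write $n'=\tau-1-n$. We have $A_{jn}=A_{n'j'}$. That is, $A=PA^{\top}P$, where $P$ reverses the order of coordinates. Inverting gives $G_{jn}=G_{n'j'}$. By (A.3),
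$$\alpha_j:=\sum_nG_{jn}=\sum_iG_{ij'}\ge0,\qquad\beta_j:=\sum_nG_{jn}\rho^{-n}=\rho^{1-\tau}\sum_i\rho^iG_{ij'}>0.$$
Since $1/\mu_n=1+\rho^{-n}/x_0$, we obtain $m_j=\alpha_j+\beta_j/x_0>0$. ∎

**Lemma 3 (Upper Bounds).** *Suppose a contract sustains $\tau$ at cost $c$.*

*(a) If the contract is static, or no low signal is noisy, then $cR_0\le1$.*

*(b) If the contract is static, or there is no low signal, or no high signal is noisy, then $cR_1\le1$.*

*Proof.* Let $b_1=U_0(1)$, and let $b_0$ be a number chosen below. Let $W$ be the polygonal function with $W(0)=b_0$, $W(1)=b_1$ and $W(\mu_n)=V_n$ for $n<\tau$. Suppose for the moment that
$$U_{n+1}(\nu_n^s)\le W(\nu_n^s)\qquad\text{for all }n<\tau\text{ and }s\in\bar S.\tag{$*$}$$
In particular $V_\tau\le W(\mu_\tau)$, so (1) gives $W(\mu_n)\le E_nW-c$ for all $n<\tau$. The function $F(\mu)=(1-\mu)b_0+\mu b_1-W(\mu)$ lies in $\mathcal F$, and $\mathcal L(F-cH)\ge0$ by (4). Lemma 2(a) and (IC) then yield
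$$cH(\mu_n)\le(1-\mu_n)b_0+\mu_nb_1-U_n(\mu_n)\qquad(n<\tau).\tag{$**$}$$

By convexity of $U_{n+1}$, to prove $(*)$ it suffices to check $U_{n+1}\le W$ at the grid neighbors of $\nu_n^s$. Here a grid point is its own only neighbor. The inequality holds at 1. It holds at each grid point $\mu_j$ with $j\le n+1$, because
$$U_{n+1}(\mu_j)\le U_j(\mu_j)\le V_j.$$
For a static contract, it holds at every grid point $\mu_j$.

(a) Take $b_0=U_0(0)$, so the inequality also holds at 0. If no low signal is noisy, then every $\nu_n^s$ lies in $\{0\}\cup[\mu_{n+1},1]$, and no $\mu_j$ with $j>n+1$ is a neighbor. So $(*)$ holds under either hypothesis. Rewards are nonnegative, so $U_0(\mu_0)\ge\mu_0b_1$. Now $(**)$ gives $cH(\mu_0)\le1-\mu_0$, which is $cR_0\le1$.

(b) Take $b_0=U_{\tau-1}(0)$. For a static contract, $(*)$ holds as before. If there is no low signal, then every $\nu_n^s\ge\mu_{n+1}$. So 0 can be a neighbor only when $n=\tau-1$, and in that case $U_\tau(0)\le b_0$. Again $(*)$ holds. Since $U_{\tau-1}(\mu_{\tau-1})\ge(1-\mu_{\tau-1})b_0$, inequality $(**)$ gives $cH(\mu_{\tau-1})\le\mu_{\tau-1}$, which is $cR_1\le1$.

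Finally, suppose no high signal is noisy. The last constraint in (IC) and $U_{\tau-1}\ge U_\tau$ imply that the static menu $M_\tau$ sustains one period from the prior $\mu_{\tau-1}$. The static case of (b), applied to this one-period problem, gives $c\le\delta\mu_{\tau-1}$. By (A.1), $k(d)=\delta$ for all $d\le0$. The last equation in Lemma 1 therefore reads $\delta R_1=1/\mu_{\tau-1}$, and so $cR_1\le1$. ∎

**Proof of Theorem 1.** Lemma 3 gives the upper bound. For $c=1/\max\{R_0,R_1\}$, the menu $M(cm)$ is feasible by Lemma 1. By (3), its one-period gain at $\mu_n$ is $c\mu_n(Am)_n=c$. It therefore sustains $\tau$ and every shorter target. ∎

**Proof of Proposition 1.** The vectors $\alpha\ge0$ and $\beta>0$ do not depend on the prior, and $\alpha\ne0$ because $A\alpha=\mathbf 1$. Hence
$$R_0-R_1=x_0\sum_j\rho^j\alpha_j+\sum_j(\rho^j\beta_j-\alpha_j)-\frac1{x_0}\sum_j\beta_j\tag{A.4}$$
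increases strictly from $-\infty$ to $\infty$ as $x_0$ ranges over $(0,\infty)$. Its zero defines $D_\tau^*$. For $\tau=1$ we have $R_0=x_0R_1$, so $D_1^*=\frac12$.

For monotonicity, fix $D=D_\tau^*$. The ratio $R_0/R_1=1$ is a weighted average of $x_0,\dots,x_{\tau-1}$, so $x_\tau<1$. Let $\tilde H,\tilde R_0,\tilde R_1$ correspond to the target $\tau+1$. We work on the grid for that target and put $F=\tilde H-H$. Then $(\mathcal LF)_n=0$ for $n<\tau$. Since $k$ is nondecreasing on $d\le0$,
$$(\mathcal LF)_\tau=1-\mu_\tau\sum_{j<\tau}k(j-\tau)m_j\ge1-\frac{\mu_\tau}{\mu_{\tau-1}}>0.$$
By Lemma 2(a), $F\ge0$, and hence $F(\mu_\tau)\ge(\mathcal LF)_\tau>0$. Thus
$$\Delta:=\tilde R_1-R_1=F(\mu_\tau)/\mu_\tau>0.$$

The function $\Delta\phi_\tau-F$ vanishes at $\mu_\tau$ and satisfies $\mathcal L(\Delta\phi_\tau-F)_n\ge0$ for $n<\tau$. It is therefore nonnegative by Lemma 2(a). Evaluating it at $\mu_0$ gives $\tilde R_0-R_0\le x_\tau\Delta<\Delta$. So $\tilde R_0<\tilde R_1$, which means $D_{\tau+1}^*>D^*_\tau$.

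For the limit, fix any $D$. Since $k\ge0$, Lemma 1 gives $\delta m_j\le1/\mu_j$. Hence $R_0\le\tau/(\delta(1-D))$. By (4), $R_1\ge1/\mu_{\tau-1}$, which grows exponentially in $\tau$. So $D<D_\tau^*$ for all large $\tau$. ∎

## Appendix B: The Condition for Static Implementation

**Proof of Theorem 2.** If $\tau\le2$, replace every menu by $M_1$. This weakly lowers $U_0$, preserves $U_1$ and weakly raises $U_2$, so it preserves (IC).

Now let $\tau\ge3$.

**Step One.** Under (i), Lemma 3 gives both $cR_0\le1$ and $cR_1\le1$ for every contract that sustains $\tau$ at cost $c$. Under (ii), it gives $cR_0\le1$, and $R_0\ge R_1$. Under (iii), it gives $cR_1\le1$, and $R_1\ge R_0$. In each case $c\le c_\tau^{\rm st}$ by Theorem 1.

**Step Two.** Suppose all three conditions fail. Then both of the following hold:

- (F1) There is a low signal $s$ such that $s$ is noisy or $c_\tau^{\rm st}R_0<1$.
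- (F2) Some high signal is noisy, or $R_0>R_1$.

We first weaken the incentive in period 1. By Lemma 1 and (A.2), there is $Z=\sum_jz_j\phi_j$ with $\mathcal LZ=(1,0,\dots,0)$. For small $\varepsilon\ge0$, the weights $m^\varepsilon=m-\varepsilon z$ are positive. By (A.2),
$$R_0^\varepsilon:=\sum_jx_jm_j^\varepsilon=R_0-\varepsilon\frac{Z(\mu_0)}{1-\mu_0},\qquad R_1^\varepsilon:=\sum_jm_j^\varepsilon=R_1-\varepsilon\frac{Z(\mu_{\tau-1})}{\mu_{\tau-1}}.$$
By Lemma 2, $R_0^\varepsilon$ is strictly decreasing in $\varepsilon$. Also $R_1^\varepsilon$ is weakly decreasing, and strictly so if some high signal is noisy. By (F2),
$$c^\varepsilon:=1/\max\{R_0^\varepsilon,R_1^\varepsilon\}>c_\tau^{\rm st}\qquad\text{for all small }\varepsilon>0.$$
Put $w=c^\varepsilon m^\varepsilon$. The menu $M(w)$ is feasible. Its expected reward $U$ has one-period gain $(1-\varepsilon)c^\varepsilon$ at $\mu_0$, and gain $c^\varepsilon$ at each of $\mu_1,\dots,\mu_{\tau-1}$.

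Next we construct the expiring option. Starting from the reward $r^2\in M(w)$, let
$$\hat r=r^2+\eta\,(x_1,-1),$$
where $\eta\ge0$ is the largest number for which $\hat r\in[0,1]^2$. With $\sigma=\sum_{j\ge2}w_jx_j/x_1$, this number is
$$\eta=\min\Big\{\sum_{j\ge2}w_j,\ \ \sigma+\frac{1-c^\varepsilon R_0^\varepsilon}{x_1}\Big\}.$$
Since $\tau\ge3$ and $x_j<x_1$ for $j\ge2$, the first entry exceeds $\sigma$. So $\eta\ge\sigma$, strictly if $c^\varepsilon R_0^\varepsilon<1$. At beliefs $\mu\ge\mu_1$, the option $\hat r$ is no better than $r^2$. Adding it thus changes neither $U(\mu_0)$ nor $U(\mu_1)$.

Let $\nu=\nu_0^s$ for the signal in (F1), and let $y<x_1$ be its odds. At this belief, $\hat r$ improves on the menu by
$$\Gamma(\varepsilon):=u(\nu,\hat r)-U(\nu)=(1-\nu)\Big[\eta(x_1-y)-\sum_{j\ge2}w_j(x_j-y)^+\Big].$$
For $j\ge2$ we have $(x_j-y)^+\le(x_1-y)x_j/x_1$, strictly if $y>0$. Hence
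$$\Gamma(\varepsilon)\ge(1-\nu)(x_1-y)(\eta-\sigma),$$
strictly if $s$ is noisy. Either alternative in (F1) therefore gives $\Gamma(0)>0$.

By continuity, $p_0^s\Gamma(\varepsilon)>\varepsilon c^\varepsilon$ for small $\varepsilon>0$. Set $M_0=M_1=M(w)\cup\{\hat r\}$, and $M_t=M(w)$ for $t\ge2$. This contract satisfies (2) at the cost $c^\varepsilon>c_\tau^{\rm st}$. ∎

**Proof of Corollary 1.** If the cutoffs agree for all $\tau\le T$, then $\tau^{\rm st}=\tau^{\rm dyn}$ at every cost. If they differ at some $\tau\le T$, take $c\in(c_\tau^{\rm st},c_\tau^{\rm dyn}]$. Static cutoffs are nonincreasing in the target, so $\tau^{\rm st}<\tau\le\tau^{\rm dyn}$. We must therefore determine when one of (i)–(iii) holds for each $\tau\in\{3,\dots,T\}$.

This is always so under (a) or (b). Suppose both fail. If some low signal is noisy, only (iii) is available. By Proposition 1, it holds for all these targets exactly under (d). Otherwise some high signal is noisy and only (ii) is available. It holds for all these targets exactly under (c).

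For the last claim, when (a) and (b) fail, at most one of (c) and (d) can apply, and each excludes some priors. ∎

## Appendix C: The Gain from Dynamic Contracts

**Proof of Theorem 3.** The sequence $q_i$ is nonincreasing, and $q_0=\delta-k(1)>0$. So $\omega_0>0$. Differencing (5) gives, for $n\ge1$,
$$q_0\omega_n=\sum_{i=1}^n(q_{i-1}-q_i)\,\omega_{n-i},$$
so every $\omega_n\ge0$. The left side of (6) is continuous and vanishes for $c\le k(1)\mu_{\tau-1}$. Above that value it increases strictly and without bound. Hence $\bar c_\tau$ is well defined and exceeds $k(1)\mu_{\tau-1}$.

Let $B$ be the lower triangular $\tau\times\tau$ matrix with $B_{nj}=q_{n-j}$ for $j\le n$. Equation (5) implies, for all vectors $z$ and $y$ and with $y_{-1}=0$,
$$\sum_n\omega_{\tau-1-n}(Bz)_n=\sum_jz_j,\qquad(B^{-1}y)_j=\sum_{n\le j}\omega_{j-n}(y_n-y_{n-1}).\tag{C.1}$$

For a function $F$, let $F^{[t]}(\mu)$ equal $F(\mu)$ for $\mu\ge\mu_t$, and $F(\mu_t)(1-\mu)/(1-\mu_t)$ for $\mu\le\mu_t$. This operation is linear, fixes the function $1-\mu$, and sends $\psi_j$ to $\psi_{\min\{j,t\}}$. So if $F=a(1-\mu)+\sum_jz_j\psi_j$ with $\sum_jz_j=1$, then (3) gives
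$$E_nF^{[n+1]}-F(\mu_n)=\mu_n\sum_jz_j\,k(\min\{j-n,1\})=\mu_n\big(k(1)+(Bz)_n\big).\tag{C.2}$$

*Upper bound.* Suppose a contract sustains $\tau$ at cost $c$. Let $W$ be polygonal, with $W(1)=1$, $W(\mu_n)=V_n$ for $n<\tau$, and $W(0)=V_{\tau-1}/(1-\mu_{\tau-1})$. It is proportional to $1-\mu$ on $[0,\mu_{\tau-1}]$. Hence $W=a(1-\mu)+\sum_jz_j\psi_j$ for some real $a$ and $z$, with $\sum_jz_j=W(1)=1$.

We claim that $U_t\le W^{[t]}$ for all $t\le\tau$. For $t<\tau$, this holds on $[\mu_t,1]$ by the convexity argument in Lemma 3. It extends to $[0,\mu_t]$ because $U_t(\mu)/(1-\mu)$ is nondecreasing. For $t=\tau$, use $U_\tau\le U_{\tau-1}\le W^{[\tau-1]}=W^{[\tau]}$.

By (1), $W(\mu_n)\le E_nW^{[n+1]}-c$ for $n<\tau$. By (C.2), $(Bz)_n\ge c/\mu_n-k(1)$. The first identity in (C.1) now gives the case $n_0=0$ of
$$\sum_{n=n_0}^{\tau-1}\omega_{\tau-1-n}\Big(\frac c{\mu_n}-k(1)\Big)\le1.$$
The inequality holds for every $n_0<\tau$, because the menus from date $n_0$ onward sustain $\tau-n_0$ periods from the prior $\mu_{n_0}$. The terms $c/\mu_n-k(1)$ increase in $n$. If none is positive, then $c<\bar c_\tau$. Otherwise, taking $n_0$ to be the first index with a positive term gives $c\le\bar c_\tau$.

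*Attainment.* Let $D\le\frac12$ and $c=\bar c_\tau$. Put $y_n=(c/\mu_n-k(1))^+$ and $z=B^{-1}y$. The sequence $y$ is nonnegative and nondecreasing, so (C.1) and (6) give $z\ge0$ and $\sum_jz_j=1$. Since $x_0\le1$, the menu $M(z)$ is feasible. Let $F=\sum_jz_j\psi_j$, and define
$$a_t=\frac{F(\mu_t)}{1-\mu_t}=\sum_jz_j\max\{x_j,x_t\}\le1.$$
This sequence is nonincreasing. The menus $M_t=M(z)\cup\{(a_{t'},0):t\le t'\le T\}$ have
$$U_t(\mu)=\max\{F(\mu),a_t(1-\mu)\}=F^{[t]}(\mu).$$
By (C.2), the one-period gain at $\mu_n$ is $\mu_n(k(1)+y_n)\ge c$. So (2) holds. ∎

**Proof of Proposition 2.** Put $\tau=\tau^{\rm st}$. We have $\tau\ge1$ because $c\le\delta D=c_1^{\rm st}$. Write $\mu=\mu_{\tau-1}$.

By Lemma 1, $H$ is concave. So for each $n<\tau$ we have $H\ge H(\mu_n)\phi_n/\mu_n$, and hence
$$1=H(\mu_n)-E_nH\le\delta H(\mu_n).$$
Using concavity again, for all $\nu\in[0,1]$,
$$\delta H(\nu)\ge\min\Big\{\frac\nu\mu,\ 1,\ \frac{1-\nu}{1-D}\Big\}\ge\frac{\phi_{\tau-1}(\nu)}\mu.$$

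Take the signal $s$ in the statement, and let $p=p^s_{\tau-1}$ and $\nu=\nu^s_{\tau-1}>\mu$. Then $p\,\phi_{\tau-1}(\nu)/\mu=\lambda_0^s$, whereas
$$p\,\delta H(\nu)\ge\min\Big\{p,\ \lambda_0^s\frac{1-\mu}{1-D}\Big\}\ge\lambda_0^s+\gamma,\qquad\gamma:=\kappa\min\{\mu,D-\mu\}.$$
Since $E_{\tau-1}\phi_{\tau-1}=(1-\delta)\mu$, it follows that
$$\delta H(\mu)=\delta+\delta E_{\tau-1}H\ge1+\gamma.$$
Theorem 1 gives $cH(\mu)\le\mu$, so $\delta\mu\ge c(1+\gamma)$. In particular $\mu\ge\kappa$.

If $D-\mu\ge\kappa/2$, then $\gamma\ge\kappa^2/2$. Otherwise $\delta\mu\ge\delta D-\kappa/2\ge c+\kappa/2$. In both cases $\delta\mu\ge c(1+\kappa^2/2)$.

Let $\epsilon=1-\rho$. Since $\delta\ge\kappa$, we have $k(1)\ge\delta(1-\epsilon/\kappa)$. Also $\mu_{\tau-1+J}\ge\rho^J\mu\ge(1-J\epsilon)\mu$. The definition of $J$ gives $\epsilon/\kappa+J\epsilon\le\kappa^2/3$. Therefore
$$k(1)\mu_{\tau-1+J}\ge(1-\kappa^2/3)(1+\kappa^2/2)\,c\ge c.$$
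By Theorem 3, every target up to $\min\{T,\tau+J\}$ is sustained by some contract. The last display also gives $\delta\mu_\tau\ge c$. So $\mu_T<c/\delta$ implies $\tau<T$, and then $\tau^{\rm dyn}>\tau$. ∎

**Proof of Proposition 3.** Take $D=\frac12$ and, for $\rho\in(0,1)$,
$$(\lambda_0^L,\lambda_0^N,\lambda_0^R)=\frac{(1,\ 1-\rho,\ 2\rho)}{2+\rho},\qquad(\lambda_1^L,\lambda_1^N,\lambda_1^R)=\frac{(\rho^2,\ \rho(1-\rho),\ 2)}{2+\rho}.$$
By (A.1), $k(d)=0$ for $d\notin\{0,1\}$, and $g:=k(1)/k(0)=\rho/2$.

Let $c=k(1)\mu_{T-1}$. By Theorem 3, $c\le c^{\rm dyn}_\tau$ for all $\tau\le T$. So $\tau^{\rm dyn}=T$, and $\tau^{\rm st}\ge2$ by Theorem 2.

For the target $\tau=3$, the system in Lemma 1 is triangular. Solving it gives
$$cR_1=g\,\mu_{T-1}\Big(\frac1{\mu_0}+\frac{1-g}{\mu_1}+\frac{1-g+g^2}{\mu_2}\Big).$$
As $\rho\to1$ with $T$ fixed, this tends to $\frac12\big(1+\frac12+\frac34\big)=\frac98$. So $c>c_3^{\rm st}$ for $\rho$ close to 1. Static cutoffs are nonincreasing in the target, and hence $\tau^{\rm st}=2$. ∎
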